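\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\def\I{{\mathbb{I}}}
\def\O{{\mathbb{O}}}
\def\R{{\mathbb{R}}}
\def\F{{\mathcal{F}}}
\def\G{{\mathcal{G}}}
\DeclareMathOperator{\Relu}{Relu}

\begin{document}

\title{A Short and Elementary Proof\\ of the Existence of the Bias Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In this paper, a short proof is given of the theorem of Yu and Gao that the bias part of a Relu network can classify any finitely many disjoint open subsets of the unit cube, outside a set of arbitrarily small volume. The original proof rests on Cybenko's approximation theorem and four further lemmas. The new proof uses no approximation theorem. Finitely many labeled points are sorted by norm, and the $i$-th point casts $2^i$ votes for its label on a half-space. A single inequality shows that the correct label wins. The network is given by a formula and, like the original one, has only one hidden layer.
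\end{abstract}

\section{Introduction}

A deep neural network (DNN) with Relu activations computes a piecewise affine map. Common adversarial attacks, such as FGSM~\cite{GSS}, follow the gradient of this map to find a small change of the input that alters the predicted label.

To deprive such attacks of a gradient, Yu and Gao~\cite{YG} proposed to classify with the constant term of the affine piece alone. This term is called the {\em bias part} of the network. Their approach is founded on an existence theorem~\cite[Theorem 2.1]{YG}, which says that the bias part is expressive enough for this purpose. In this paper, we prove that theorem from first principles.

\subsection{Contributions}

Let $\I=[0,1]$, and let the classes be disjoint open sets $O_1,\ldots,O_m\subset\I^n$. The task is to find a DNN $\F:\I^n\to\R^m$ whose bias part $B_\F$ assigns the label $l$ to the points of $O_l$, apart from an open set of volume less than a given $\epsilon$. There are two contributions.

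First, disjoint compact sets are classified by an explicit weighted vote among half-spaces. The half-spaces come from one finite cover and the weights from sorting. This takes the place of the universal approximation theorem, which carries the main difficulty of the proof in~\cite{YG}.

Second, the existence theorem is deduced with a network that is locally constant outside the exceptional set. There the network equals its own bias part, so the bias part needs no computation. The whole proof uses only compactness and the continuity of volume along monotone sequences of sets.

\subsection{Related work}

Two approaches are commonly used to show that networks can separate general sets: density theorems and direct constructions.

For one hidden layer, Cybenko~\cite{Cy} proved density with the Hahn--Banach theorem and Fourier analysis, and Hornik, Stinchcombe and White~\cite{HSW} with the Stone--Weierstrass theorem. The only earlier proof of the existence theorem known to us, in~\cite[Appendix A]{YG}, starts from Cybenko's theorem. It merges $m$ threshold networks, estimates the volume of a slab, perturbs the thresholds to be nonzero, and rescales the output weights to turn the threshold network into a bias part.

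Direct constructions usually spend a second hidden layer on localization, for instance to boxes~\cite{PV} or to Voronoi cells~\cite{WX}. The elementary arguments of Monico~\cite{Mo} and Sung~\cite{Su} also separate two compact sets with two hidden layers. For {\em finite} data sets, one hidden layer is classical: points of a single class are repeatedly cut off by a hyperplane. This gives a decision list~\cite{Ri} of half-spaces, studied by Anthony~\cite{An}, and weights in geometric progression turn the list into a network, as in Marchand, Golea and Ruj\'an~\cite{MGR}.

In this paper, the decision list and its geometric weights are borrowed from the finite case. Two other standard devices are used: the linearization of squared distances, familiar from Voronoi diagrams~\cite{ES}, and the ramp formed by two Relu units (see, e.g.,~\cite{AJ}). Thin slabs are discarded, as they are in~\cite{YG}. What we add is the observation that sorting a suitable finite cover by norm produces a correct list for arbitrary compact classes in one step.

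\vskip10pt
Section~\ref{sec-bias} contains the definitions, the theorem and its complete proof. Section~\ref{sec-conc} concludes. Appendix A, which the proof does not need, bounds the size of the network.

\section{Bias classifier}
\label{sec-bias}

In this section, we recall the bias part of a DNN, and then state and prove the existence theorem.

\subsection{The DNN and its bias part}

Denote by $\|\cdot\|$ the Euclidean norm, by $V$ the Lebesgue measure, and by $e_1,\ldots,e_m$ the standard basis of $\R^m$. A vector in $\R^m$ {\em gives the label $l$} if its $l$-th coordinate is strictly larger than every other coordinate.

Let $\Relu(s)=\max\{s,0\}$. We only need DNNs with one hidden layer, of the form
$$
\F(x)=\sum_{i=1}^{M}\Relu(\langle w_i,x\rangle+b_i)\,u_i,
\qquad w_i\in\R^n,\ b_i\in\R,\ u_i\in\R^m.
$$
If none of the numbers $\langle w_i,x\rangle+b_i$ is zero, then $\F(z)=W_xz+B_x$ for all $z$ near $x$, with a unique matrix $W_x$ and vector $B_x$. The {\em bias part} is $B_\F(x)=B_x$, and it will be evaluated only at such points. In particular,
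\begin{equation}
\label{eq-flat}
B_\F(x)=\F(x)\quad\hbox{if $\F$ is constant near $x$.}
\end{equation}

\subsection{Existence of the bias classifier}

The following is Theorem 2.1 of~\cite{YG}. We include in the statement the single hidden layer that the proof in~\cite{YG} provides.

\begin{theorem}
\label{th-E}
Let $O_1,\ldots,O_m\subset\I^n$ be pairwise disjoint open sets and let $\epsilon>0$. There are a DNN $\F:\I^n\to\R^m$ with one hidden layer and an open set $D\subset\I^n$ with $V(D)<\epsilon$ such that $B_\F(x)$ gives the label $l$ for every $l$ and every $x\in O_l\setminus D$. Moreover, $\F(x)=B_\F(x)$ at these points.
\end{theorem}

The statement in~\cite{YG} mentions the label given by $B_\F(x)$ as well as the largest coordinate of $\F(x)$. By the last assertion, both are correct outside $D$.

We begin with a lemma on compact classes. The idea is that a hyperplane almost tangent to a ball cuts off a cap of small diameter, and such a cap cannot meet two classes.

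\begin{lemma}
\label{lm-vote}
Let $K_1,\ldots,K_m\subset\R^n$ be pairwise disjoint compact sets. There are affine functions $h_1,\ldots,h_N$, none identically zero, and labels $y_1,\ldots,y_N$ such that
$$
\G(x)=\sum_{i:\ h_i(x)>0}2^i\,e_{y_i}
$$
gives the label $l$ for every $l$ and every $x\in K_l$.
\end{lemma}

\begin{proof}
Choose $\eta>0$ such that points of different $K_l$ have squared distance at least $2\eta$. For $p\in K=\bigcup_lK_l$, define the affine function
$$
h_p(x)=\eta+2\langle p,x-p\rangle=\eta+\|x\|^2-\|p\|^2-\|x-p\|^2.
$$
The open set
$$
U_p=\{x\in\R^n\mid h_p(x)>0,\ \ \|x\|^2<\|p\|^2+\eta\}
$$
contains $p$, so finitely many sets $U_{p_1},\ldots,U_{p_N}$ cover $K$. Number them so that $\|p_1\|\le\cdots\le\|p_N\|$. Let $h_i=h_{p_i}$, and define $y_i$ by $p_i\in K_{y_i}$. Note that $h_i(p_i)=\eta\ne0$.

Let $x\in K_l$, say $x\in U_{p_j}$, and let $k$ be the largest index with $h_k(x)>0$. Then $k\ge j$, so
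\begin{equation}
\label{eq-key}
\|x-p_k\|^2\;<\;\eta+\|x\|^2-\|p_k\|^2\;\le\;\eta+\|x\|^2-\|p_j\|^2\;<\;2\eta.
\end{equation}
Hence $y_k=l$. The $l$-th coordinate of $\G(x)$ is therefore at least $2^k$, while every other coordinate is at most $\sum_{i=1}^{k-1}2^i<2^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-E}]
Let $\O=\bigcup_lO_l$. Each $O_l$ is the union of an increasing sequence of compact sets, so there are compact sets $K_l\subset O_l$ whose union $K$ satisfies $V(\O\setminus K)<\epsilon/2$. Take $h_i$, $y_i$ and $\G$ from Lemma~\ref{lm-vote}. As $t\to\infty$, the open sets
$$
S_t=\{x\in\O\mid |t\,h_i(x)|<2\hbox{ for some }i\}
$$
decrease to a subset of finitely many hyperplanes. Fix $t>0$ with $V(S_t)<\epsilon/2$. Then $D=(\O\setminus K)\cup S_t$ is open and $V(D)<\epsilon$. Define the DNN
\begin{equation}
\label{eq-net}
\F(x)=\sum_{i=1}^N2^i\,\big[\Relu(t\,h_i(x))-\Relu(t\,h_i(x)-1)\big]\,e_{y_i}.
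\end{equation}
Let $x\in O_l\setminus D$, so that $x\in K_l$ and $|t\,h_i(x)|\ge2$ for all $i$. Near $x$, the $i$-th bracket is identically $1$ if $h_i(x)>0$ and identically $0$ otherwise. By \eqref{eq-flat}, $B_\F(x)=\F(x)=\G(x)$, which gives the label $l$.
\end{proof}

\section{Concluding remarks}
\label{sec-conc}

In this paper, the existence of the bias classifier is reduced to inequality \eqref{eq-key}, and the classifier is written down in \eqref{eq-net}. The training method and the safety theorems of~\cite{YG} do not depend on how existence is proved, and are not revisited here.

The network \eqref{eq-net} is meant for the proof and not for practice. Our bound on its width is exponential in $n$, and its output weights are as large as $2^N$. It would be useful to find conditions on the classes under which a bias classifier with few neurons and small weights exists.

\section*{Appendix}
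\subsection*{Appendix A. Size of the network}

When $K\subset\I^n$, the cover in Lemma~\ref{lm-vote} can be read off from a grid. Take an integer $q>2n/\eta$, divide $\I^n$ into $q^n$ closed cubes of side $1/q$, and pick a point $p\in K$ in each cube that meets $K$. If $x$ lies in the same cube as $p$, then
$$
|2\langle p,x-p\rangle|\le\frac{2n}{q}<\eta
\qquad\hbox{and}\qquad
\|x\|^2-\|p\|^2=\langle x+p,x-p\rangle\le\frac{2n}{q}<\eta,
$$
so $x\in U_p$. Thus we may take $N\le q^n$, and the network \eqref{eq-net} then has at most $2q^n$ hidden neurons, whatever the number of classes.

\end{document}
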